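# RobustTrace: The Storage Cost of Byzantine-Robust Verifiable Unlearning via Turán Systems and Signed Committees

Claude

*Autonomous unpublished manuscript*

## Abstract

The deletion certificate of zkFU needs only one running sum per client because the server averages updates. Averaging, however, tolerates no Byzantine client. We ask how many committed vectors are needed when aggregation must be robust, even if the rule is designed for deletion. Consider $N$ clients, $f$ corruptions per round, and requests to remove up to $k$ clients. For long training runs and large models, we prove that the minimum over all robust rules is exactly a Turán number. For a prescribed robustness coefficient $\kappa$, the minimum is $\exp(\Theta(\Psi))$ up to a factor polynomial in $N$, where $\Psi=f\min\{k/(\kappa N),\sqrt{k/(\kappa N)}\}$. At the optimal order $\kappa\asymp f/N$, the exponent is $\min\{k,\sqrt{fk}\}$. The upper bound is attained by **RobustTrace**, which combines order statistics of fixed committees with signed public weights and keeps an $O(d)$ deletion statement for $d$ parameters. By comparison, the trimmed mean, median, and geometric median each need at least $\binom Nk/(k+1)$ vectors.

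## 1 Introduction

Verifiable federated unlearning must tie a replacement model to the updates submitted during training. zkFU (Anonymous, 2026) does so with trace-consistent gradient subtraction (TCGS). Its seed is the model obtained by averaging each recorded round again without the forgotten clients. All such seeds are linear combinations of $N$ running sums. The server can therefore discard individual rounds, and a verifier can check a deletion with one homomorphic opening.

The authors of zkFU leave nonlinear robust aggregators outside their framework. These aggregators matter for deletion, since one reason to remove clients is that some participants are malicious, and others may remain undetected. It is plausible that the median has no short deletion relation. The harder question is whether *any* robust rule has one.

We answer this question by measuring the dimension spanned by all deletion seeds, which we call the *trace rank*. A robust rule must involve interactions among many clients. A deletion destroys every interaction that contains a forgotten client, so the server must keep enough alternatives for some to survive. Greater accuracy forces larger interactions. Matching this obstruction leads to a new aggregation rule with signed weights.

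Our contributions are:

1. **Robust compact deletion.** RobustTrace achieves robustness coefficient $\kappa$ with $N^6e^{O(\Psi)}$ running sums, for any training length and model size.
2. **An exact minimum.** With no accuracy requirement beyond robustness, the optimal trace rank is the least number of $(2f+1)$-client committees such that every request leaves one intact.
3. **A matching accuracy trade-off.** Every $(f,\kappa)$-robust rule needs $e^{\Omega(\Psi)}$ vectors, unless the number of rounds or parameters is smaller. This includes discontinuous, asymmetric, and history-dependent rules.
4. **A separation from standard rules.** For constant $f$, order-optimal robustness and a polynomial number of vectors are compatible with $\Theta(\log^2N)$ deletions, and no more. The trimmed mean allows only a constant number.

## 2 Related Work

**Unlearning and its memory cost.** Cao & Yang (2015) use summation forms for deletion, and Bourtoule et al. (2021) isolate data in shards. Wu et al. (2022) derive the single-client subtraction that zkFU generalizes and certifies. Ghazi et al. (2023) and Cherapanamjeri et al. (2025) bound the memory needed to unlearn for given hypothesis classes. The latter include bounds exponential in the number of deletions for halfspaces. Radić et al. (2026) relate memorization to the retraining targets of a given learner, and ReCarve (2026) proves a bound linear in stream length for a particular sharding rule. We minimize over all aggregation rules that meet a robustness specification.

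**Robust aggregation.** We use the criterion of Allouah et al. (2023), who analyze the geometric median and the coordinate-wise median and trimmed mean (Yin et al., 2018). Kasyap et al. (2026) and Lesaignoux et al. (2026) make robust aggregation verifiable during training. Robust estimators built from subsamples are also well studied (Minsker, 2022). To our knowledge, the trade-off among robustness, deletion capacity, and retained commitments has not been determined before.

**Polynomial methods.** Our tools come from Boolean function complexity. Buhrman & de Wolf (2001) connect rank to monomials, and square-root phenomena for symmetric functions go back to Paturi (1992) and Razborov (2003). Our degree bound adapts the factoring argument of Klauck et al. (2007). The construction follows the principle that extra degree can reduce coefficient size (Bogdanov et al., 2019; Huang & Viola, 2022).

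## 3 Preliminaries

**Robustness.** A map $A$ on $n>2f$ vectors is *$(f,\kappa)$-robust* if, for all inputs and every set $H$ of $n-f$ indices,

$$\|A(x)-\bar x_H\|_2^2\le\frac{\kappa}{|H|}\sum_{i\in H}\|x_i-\bar x_H\|_2^2, \tag{1}$$

where $\bar x_H$ is the mean over $H$. Necessarily $\kappa\ge f/(n-2f)$. The trimmed mean attains this order when $f/n$ is bounded away from $1/2$ (Allouah et al., 2023).

**Turán systems.** Let $\tau(N,k,s)$ be the least size of a family of $s$-subsets of $[N]$ such that every $k$-subset is disjoint from some member. This is a Turán number (Sidorenko, 1995). Counting gives

$$\tau(N,k,s)\ \ge\ \binom Nk\Big/\binom{N-s}{k}\ \ge\ e^{ks/N}. \tag{2}$$

Random sampling matches the middle expression within a factor $1+\ln\binom Nk$. When $N\ge(k+1)s$, disjoint sets give $\tau=k+1$.

## 4 Problem Formulation

A trace consists of updates $\Delta_i^t\in\mathbb R^d$ for $i\in[N]$ and $t\in[T]$. For a request $F\subseteq[N]$ with $|F|\le k$, write $R=[N]\setminus F$ and $n=|R|$. A *deletion rule* specifies maps $A_F^t$ and defines the seed

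$$\theta_F=\theta_0+\sum_{t=1}^T A_F^t\big((\Delta_i^t)_{i\in R}\big). \tag{3}$$

Training uses $A_\varnothing^t$. The map $A_F^t$ may depend arbitrarily on $F$, $t$, and earlier rounds, but it cannot read the forgotten clients' current updates. The rule is $(f,\kappa)$-robust if all its maps are. It is *coordinate-wise* if each request applies one scalar map in every coordinate and round. Taking means in (3) gives TCGS with uniform weights.

The *trace rank* of a rule is

$$\operatorname{rk}(A)=\max_{\text{traces}}\ \dim\operatorname{span}\{\theta_F-\theta_0:\ |F|\le k\}.$$

Additively homomorphic vector commitments let a verifier form linear combinations of committed vectors. Thus $\operatorname{rk}(A)$ is the least number of vectors from which every seed can be formed in this way. It remains a lower bound when both the vectors and the coefficients are chosen after the trace is known.

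Throughout, $f,k\ge1$, the symbols $c,C$ denote positive absolute constants, and

$$\Psi=f\min\left\{\frac{k}{\kappa N},\sqrt{\frac{k}{\kappa N}}\right\}.$$

## 5 RobustTrace Protocol

Before training, the parties fix a public list of committees $S\subseteq[N]$ of size $s$. Let $\operatorname{ord}_a(\Delta_S^t)$ be the coordinate-wise $a$-th largest update in $S$. The server maintains the *ledger*

$$V_{S,a}=\sum_{t=1}^T\operatorname{ord}_a(\Delta_S^t),\qquad 1\le a\le s.$$

In each round it commits to the order statistics and proves their correctness against the client commitments with a general-purpose proof system. It then updates the ledger and its commitment randomness, and discards the round's openings. This work does not depend on any later request.

For a request $F$, Section 6 provides public integers $Q$ and $\omega^F_{S,a}$ satisfying

$$Q(\theta_F-\theta_0)=\sum_{S,a}\omega^F_{S,a}V_{S,a}. \tag{4}$$

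The verifier combines the ledger commitments with these weights, and the server proves that the result opens to the left side. With fixed-point updates and a field large enough to prevent wraparound, this is the same $O(d)$ aggregate-opening statement that zkFU certifies. Successive requests use their union, up to a total of $k$ clients.

## 6 Signed Committee Aggregation

Assume $k\le N/4$ and $60000f/N\le\kappa\le1$. Put $w=\lfloor\kappa N/400\rfloor$, so that $150f\le w\le N/400$. We have not optimized constants.

### 6.1 Stage 1: Committee Statistics

A *kernel* $h:\{0,\dots,s\}\to\mathbb R$ defines the statistic

$$L_h(x_S)=\sum_{a=1}^s\big(h(a)-h(a-1)\big)\operatorname{ord}_a(x_S).$$

Its *profile* on $n$ clients is $p(b)=\mathbb E\,h(|S\cap X|)$, where $|X|=b$ and $S$ is a uniform $s$-subset of the $n$ clients. We require, for all integers $0\le a\le s$ and $0\le b\le n$:

- **(K1)** $h(a)+h(s-a)=1$, and $h(a)=0$ for $a\le2f$.
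- **(K2)** $0\le p(b)\le5b/n$.
- **(K3)** $|p(b)-b/n|\le w/n$.

The first condition makes each committee ignore its extreme values. The other two keep the average committee close to the mean.

### 6.2 Stage 2: Kernel Design

**Few deletions ($k\le w$).** Take $s=\lceil2fN/w\rceil$. Set $h(a)=0$ for $a\le2f$, set $h(a)=1$ for $a\ge s-2f$, and set $h(a)=a/s$ otherwise. This gives a winsorized mean. Put $B=1$.

**Many deletions ($k>w$).** Committees of that size now survive too rarely, so we use smaller ones and correct their bias. Let $\nu=\lceil2\sqrt{N/w}\rceil$ and

$$J(z)=(1-z)\,\frac{1-\mathrm{Ch}_\nu(1-2z)}{2\nu^2z},$$

where $\mathrm{Ch}_\nu$ is the Chebyshev polynomial of degree $\nu$.

Start with an urn containing $b$ red and $n-b$ blue balls. Remove $4f+1$ balls one at a time, choosing blue with probability $J(z)$ when the current red fraction is $z$. Let $u(b)$ be the probability that most removed balls are blue, and define

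$$p(b)=\frac bn\big(1-u(b)\big)+\frac{n-b}{n}\,u(n-b). \tag{5}$$

This is a polynomial of degree at most $D=(4f+1)\nu+1$. Set

$$s=\lceil D\sqrt{N/k}\rceil,\qquad B=\sqrt{s+1}\,e^{2D^2/s}.$$

We use the unique kernel of degree at most $D$ with profile $p$. It satisfies $|h|\le B$ by Lemma 6. The choice of $s$ balances the coefficient cost $e^{O(D^2/s)}$ against the survival cost $e^{O(ks/N)}$. The kernel depends on $n$, but $s$ and $B$ do not.

### 6.3 Stage 3: Committee Sampling

Let $M_0=\lceil16N^3B^2\rceil$, and draw $M=\lceil2M_0e^{2ks/N}\rceil$ independent uniform committees. For a request $F$, let $\mathcal S_F$ list the first $M_0$ committees that avoid $F$. Round each kernel value to the nearest multiple of $1/N$, obtaining $\tilde h$, and set

$$A_F(x)=\frac1{M_0}\sum_{S\in\mathcal S_F}L_{\tilde h}(x_S). \tag{6}$$

Summing over rounds gives (4) with $Q=NM_0$.

**Theorem 1 (RobustTrace guarantee).** *Let $k\le N/4$ and $60000f/N\le\kappa\le1$. With probability at least $1-3e^{-0.9N}$ over the committee list, (6) is well defined and $(f,\kappa)$-robust for every request of size at most $k$. For every $T$ and $d$, its ledger contains at most $N^6e^{C\Psi}$ vectors.*

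Appendix A contains the proof. A successful list works for all inputs, including those chosen by an adversary who knows the list.

## 7 Optimality

**Theorem 2 (Exact cost of robustness).** *Let $N\ge k+2f+1$ and $\tau=\tau(N,k,2f+1)$. Every deletion rule that is $(f,\kappa)$-robust for some finite $\kappa$ satisfies*

$$\operatorname{rk}(A)\ge\min\{T,d,\tau\}.$$

*Some $(f,N)$-robust rule uses $\tau$ running sums. Hence the minimum trace rank is exactly $\tau$ whenever $T,d\ge\tau$.*

The optimal rule stores the running medians of a Turán system. Theorem 2 shows that cancellation among more elaborate stored vectors cannot save even one of them.

**Theorem 3 (Cost of accuracy).** *Let $k\le N/4$, $f\le N/8$, and $f/N\le\kappa\le1$. Every $(f,\kappa)$-robust deletion rule satisfies*

$$\operatorname{rk}(A)\ge\min\{T,d,e^{c\Psi}\}.$$

Both lower bounds restrict the rule to rounds with two distinct submitted values. Robustness forces the resulting Boolean polynomials to have high degree, and their leading monomials must avoid the corresponding requests. Appendix B gives the details.

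**Corollary 4 (Trade-off).** *For $k\le N/4$ and $Cf/N\le\kappa\le1$, the least trace rank $m^*$ of an $(f,\kappa)$-robust rule satisfies*

$$\min\{T,d,e^{c\Psi}\}\ \le\ m^*\ \le\ N^6\min\{T,d,e^{C\Psi}\}.$$

*In particular, at $\kappa=Cf/N$, the trace rank can be polynomial in $N$ for all $T,d$ if and only if $\min\{k,\sqrt{fk}\}=O(\log N)$.*

## 8 Comparison with Standard Rules

The next result treats familiar aggregators. It also shows that, for coordinate-wise rules, nonlinear compression does not remove the obstruction.

**Proposition 5.** *Let $N\ge k+2f+1$.*

*(a) The median, geometric median, and $f$-trimmed mean of the retained clients each have trace rank at least $\min\{T,d,\binom Nk/(k+1)\}$.*

*(b) For a coordinate-wise $(f,\kappa)$-robust rule, any memory that determines all seeds needs at least $d\min\{T,\tau(N,k,2f+1)\}$ bits. Under the assumptions of Theorem 3, it also needs at least $d\min\{T,e^{c\Psi}\}$ bits. Both bounds hold on traces with entries in $\{0,1\}$.*

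**Table 1:** Proved bounds for sufficiently large $T,d$, with $k\le N/4$ and $f\le N/C$.

| Rule | Coefficient $\kappa$ | Trace rank |
|---|---|---|
| Mean (TCGS) | not robust | at most $N$ |
| Median, geometric median | $O(1)$ | at least $\binom Nk/(k+1)$ |
| Trimmed mean | $O(f/N)$ | at least $\binom Nk/(k+1)$ |
| Turán committee median | at most $N$ | $\tau(N,k,2f+1)$ |
| **RobustTrace** | $O(f/N)$ | at most $N^6e^{O(\min\{k,\sqrt{fk}\})}$ |
| Any rule | $O(f/N)$ | at least $e^{\Omega(\min\{k,\sqrt{fk}\})}$ |

For constant $f$ and $k\asymp\log^2N$, RobustTrace uses polynomially many vectors, whereas the trimmed mean needs $N^{\Omega(\log^2N)}$. When $f$ and $k$ are both proportional to $N$, every robust rule needs at least one vector per round until $T$ reaches $\min\{d,e^{\Omega(N)}\}$.

## 9 Conclusion

Compact homomorphic deletion is possible without linear aggregation, but robustness has an unavoidable storage cost. That cost is a Turán number when any finite robustness coefficient is acceptable. For a prescribed coefficient, it is $e^{\Theta(\Psi)}$ up to polynomial factors in $N$, and signed committee statistics attain it.

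## A Proof of Theorem 1

We write $a^{\underline j}$ and $a^{\overline j}$ for falling and rising factorials.

### A.1 From Profiles to Kernels

The following lemma uses the classical beta-binomial spectrum (Diaconis et al., 2008), which we derive for completeness.

**Lemma 6.** *Let $2\le 2D\le s\le n$. Suppose $p$ has degree at most $D$ and takes values in $[0,1]$ on $\{0,\dots,n\}$. There is a unique polynomial kernel $h$ of degree at most $D$ with profile $p$, and $|h(a)|\le\sqrt{s+1}\,e^{2D^2/s}$ on $\{0,\dots,s\}$.*

*Proof.* If $a=|S\cap X|$ and $|X|=b$, then $\mathbb E[a^{\underline j}/s^{\underline j}]=b^{\underline j}/n^{\underline j}$. The profile map is therefore the bijection

$$h(a)=\sum_{j\le D}\gamma_j\frac{a^{\underline j}}{s^{\underline j}}\quad\longleftrightarrow\quad p(b)=\sum_{j\le D}\gamma_j\frac{b^{\underline j}}{n^{\underline j}}. \tag{7}$$

Define $(\mathcal Bh)(z)=\mathbb E\,h(\mathrm{Bin}(s,z))$. For $z\in[0,1]$,

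$$(\mathcal Bh)(z)=\sum_j\gamma_jz^j=\mathbb E\,p(\mathrm{Bin}(n,z))\in[0,1].$$

Give $\{0,\dots,s\}$ and $[0,1]$ their uniform probability measures. The adjoint $\mathcal B^*$, evaluated at $a$, takes expectation under $\mathrm{Beta}(a+1,s-a+1)$. It sends $z^j$ to $(a+1)^{\overline j}/(s+2)^{\overline j}$.

Thus the self-adjoint operator $\mathcal B^*\mathcal B$ preserves polynomials of degree at most $D$. It is triangular on this space, with eigenvalues

$$\lambda_j=\prod_{i=0}^{j-1}\frac{s-i}{s+2+i},\qquad 0\le j\le D.$$

The smallest is $\lambda_D$. Since $D\le s/2$,

$$\lambda_D^{-1}=\prod_{i=0}^{D-1}\Big(1+\frac{2i+2}{s-i}\Big)\le e^{2D(D+1)/s}\le e^{4D^2/s}.$$

Finally, $\lambda_D\|h\|_2^2\le\|\mathcal Bh\|_2^2\le1$ and $\max_a h(a)^2\le(s+1)\|h\|_2^2$. ∎

### A.2 The Two Kernels

**Lemma 7.** *For every $N-k\le n\le N$, the kernel of Section 6.2 satisfies (K1)–(K3) and $|h|\le B$. Moreover, $s\le N/4$ and*

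$$B^2e^{2ks/N}\le N\exp\big(144f\min\{k/w,\sqrt{k/w}\}\big). \tag{8}$$

*Proof.* Suppose first that $k\le w$. Then $800f\le s\le3fN/w\le N/4$, and (K1) holds by definition. We have $0\le h(a)\le2a/s$ and $|h(a)-a/s|\le2f/s\le w/n$. Taking expectations gives (K2) and (K3). Also $B^2e^{2ks/N}\le e^{6fk/w}$.

Now suppose $k>w$, and put $g=2f$.

*The urn is well defined.* The function $J$ is a polynomial of degree $\nu$. Substituting $z=\sin^2\vartheta$ gives

$$J(z)=(1-z)\frac{\sin^2(\nu\vartheta)}{\nu^2\sin^2\vartheta}.$$

Hence $J(0)=1$, $J(1)=0$, and $0\le J(z)\le\min\{1-z,1/(\nu^2z)\}$ on $(0,1]$. In particular, the process never selects an exhausted color.

*Degree.* After $j$ draws, of which $i$ were red, the red fraction is $(b-i)/(n-j)$. The probability of a fixed color sequence is therefore a product of $2g+1$ polynomials in $b$, each of degree $\nu$. This formula also holds for impossible sequences, because the factor at the first impossible step is zero. Thus $\deg u\le(2g+1)\nu$ and $\deg p\le D$.

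*Condition (K3).* Let $b>g$. While at most $g$ reds have been removed, the red fraction is at least $(b-g)/n$. Each draw in such a state is blue with probability at most $n/(\nu^2(b-g))$. A blue majority requires at least $g+1$ blue draws in these states. Markov's inequality gives

$$u(b)\le\frac{2n}{\nu^2(b-g)}.$$

Consequently $b\,u(b)\le g+2n/\nu^2\le g+w/2\le w$. The bound $b\,u(b)\le w$ is immediate for $b\le g$. By (5),

$$p(b)-\frac bn=\frac{(n-b)u(n-b)-b\,u(b)}n,$$

which proves (K3).

*Condition (K2).* If the urn starts with $b$ blue balls, every draw is blue with probability at most $b/(n-2g)\le2b/n$. Markov's inequality gives $u(n-b)\le4b/n$. Hence $0\le p(b)\le5b/n$. Equation (5) also gives $p(b)\le1$.

*Size.* We have $\nu\le3\sqrt{N/w}$ and $D\le6f\nu\le18f\sqrt{N/w}$. Since $w<k\le N/4$,

$$2D\le s\le2D\sqrt{N/k}\le36fN/w\le N/4.$$

Lemma 6 applies and gives $|h|\le B$. Furthermore,

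$$4D^2/s+2ks/N\le8D\sqrt{k/N}\le144f\sqrt{k/w},$$

which proves (8).

*Condition (K1).* For $b\le g$, we have $u(b)=1$ and $u(n-b)=0$, so $p(b)=0$. Evaluating (7) successively at $b=0,\dots,g$ gives $\gamma_0=\dots=\gamma_g=0$. Thus $h(a)=0$ for $a\le g$.

Equation (5) also gives $p(b)+p(n-b)=1$. The kernel $h(a)+h(s-a)$ therefore has constant profile $1$, and it equals $1$ by uniqueness. ∎

### A.3 Sampling

A uniform committee avoids a fixed request with probability at least

$$\prod_{j=0}^{k-1}\Big(1-\frac s{N-j}\Big)\ge\Big(1-\frac{4s}{3N}\Big)^k\ge e^{-2ks/N}.$$

By a Chernoff bound, fewer than $M_0$ of the $M$ committees avoid it with probability at most $e^{-M_0/4}$.

For the analysis, extend the list to an infinite independent sequence. The first $M_0$ committees avoiding $F$ are then independent uniform $s$-subsets of $R$. For $X\subseteq R$, define

$$\phi_F(X)=\frac1{M_0}\sum_{S\in\mathcal S_F}\tilde h(|S\cap X|).$$

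Rounding changes this average by at most $1/(2N)$. By Hoeffding's inequality, the unrounded average differs from $p(|X|)$ by more than $1/(2N)$ with probability at most $2e^{-M_0/(8N^2B^2)}\le2e^{-2N}$.

There are at most $3^N$ pairs $(F,X)$, so the total failure probability is at most

$$2\cdot3^Ne^{-2N}+2^Ne^{-M_0/4}\le3e^{-0.9N}.$$

Outside this event, every request has enough committees among the first $M$, and

$$|\phi_F(X)-p(|X|)|\le1/N\qquad\text{for all }F,X. \tag{9}$$

The ledger has $sM\le13N^4B^2e^{2ks/N}$ vectors. Equation (8), together with $w\ge\kappa N/800$, bounds this by $N^6e^{C\Psi}$.

### A.4 Robustness

Fix $F$ and $H\subseteq R$ with $|H|=n'=n-f\ge N/2$. For $X\subseteq R$, write $b=|X|$ and $b'=|X\cap H|$, so $b'\le b\le b'+f$. We claim that

$$\Big|\phi_F(X)-\frac{b'}{n'}\Big|\le\frac{10}{n'}\min\{b',\,n'-b',\,w\}. \tag{10}$$

Rounding preserves the kernel values $0$ and $1$. By (K1), $\phi_F(X)=0$ when $b\le2f$, and $\phi_F(X)=1$ when $n-b\le2f$. We check the three bounds separately.

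- If $b'=0$, then $\phi_F(X)=0$. If $b'\ge1$, then either $b\le2f$ and $p(b)=0$, or $b\le2b'$. In both cases (K2) gives $0\le p(b)\le10b'/n'$. Since $1/N\le b'/n'$, equation (9) yields the first bound.
- The second bound follows by applying the same argument to $1-\phi_F(X)$ and $R\setminus X$, using $1-p(b)=p(n-b)$.
- We have $|b/n-b'/n'|\le f/n$. By (9) and (K3), the left side of (10) is at most $1/N+w/n+f/n\le3w/n'$.

Now take scalar inputs $x_i$, and let $X_z=\{i\in R:x_i>z\}$ and $b'_z=|X_z\cap H|$. Every real $y$ equals $\int(\mathbf1[y>z]-\mathbf1[z<0])\,dz$. Applying this identity to each order statistic, and using $\tilde h(0)=0$ and $\tilde h(s)=1$, gives

$$A_F(x)-\bar x_H=\int_{\mathbb R}\Big(\phi_F(X_z)-\frac{b'_z}{n'}\Big)dz.$$

List the values in $H$ as $y_1\ge\dots\ge y_{n'}$. For $j\le w\le n'/2$, the inequality $\min\{b'_z,n'-b'_z\}\ge j$ holds exactly when $y_{n'+1-j}\le z<y_j$. By (10) and Cauchy–Schwarz,

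$$|A_F(x)-\bar x_H|\le\frac{10}{n'}\sum_{j=1}^w(y_j-y_{n'+1-j})\le\frac{10\sqrt{2w}}{n'}\Big(\sum_{i\in H}(x_i-\bar x_H)^2\Big)^{1/2}.$$

This proves (1) with coefficient $200w/n'\le400w/N\le\kappa$. Summing the squared inequalities over coordinates completes the proof of Theorem 1. ∎

## B Lower Bounds

### B.1 Reduction to Boolean Functions

Here requests have size exactly $k$, so $n=N-k$. Call a family of functions $P_F:2^{[N]}\to\mathbb R$ *admissible* if $P_F(X)$ depends only on $X\setminus F$ and, for every $H\subseteq[N]\setminus F$ of size $n-f$,

$$|P_F(X)-\beta|^2\le\kappa\beta(1-\beta),\qquad\beta=|X\cap H|/|H|. \tag{11}$$

Let $\mu$ be the least dimension spanned by an admissible family. Write $v\mathbf1_X$ for the round in which clients in $X$ submit $v$ and all others submit zero. The next proof uses a rank-increment argument in the manner of Flanders (1962).

**Lemma 8.** *Every $(f,\kappa)$-robust deletion rule has trace rank at least $\min\{T,d,\mu\}$.*

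*Proof.* We build a trace one round at a time. Let $\Phi$ be the matrix whose row $F$ is the displacement accumulated so far for request $F$. Suppose its rank is $m<\min\{d,\mu\}$, and choose a unit vector $v\in\ker\Phi$.

With the history fixed, let $Z_\varepsilon(X)$ be the matrix whose row $F$ is $A_F^t(\varepsilon v\mathbf1_X)/\varepsilon$. By (1), these matrices are bounded as $\varepsilon\downarrow0$. There are finitely many sets $X$, so along one sequence they all converge to limits $Z(X)$.

The functions $P_F(X)=(Z(X)v)_F$ are admissible, because both defining conditions pass to the limit. Hence the vectors $Z(X)v$ span at least $\mu>m$ dimensions. Choose $X$ such that $Z(X)v$ lies outside the column space of $\Phi$.

Take $v_1,\dots,v_m$ such that the vectors $\Phi v_j$ form a basis of that column space. Playing the round $\varepsilon v\mathbf1_X$ produces $\Phi'=\Phi+\varepsilon Z_\varepsilon(X)$. Along the chosen sequence,

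$$\Phi'v_j\to\Phi v_j,\qquad\Phi'v/\varepsilon\to Z(X)v.$$

The limits are linearly independent, so some $\varepsilon>0$ gives $\operatorname{rank}\Phi'\ge m+1$.

Repeat until the required rank is reached. Fill any remaining rounds with zeros, on which a robust rule returns zero. ∎

### B.2 From Degree to Dimension

Identify a function on $2^U$ with its unique multilinear polynomial in the membership indicators.

**Lemma 9.** *Suppose that, for every $k$-subset $F$ of $U$, the function $P_F:2^U\to\mathbb R$ ignores $F$ and has degree at least $D\ge1$. Then these functions span at least $\tau(|U|,k,D)$ dimensions.*

*Proof.* Totally order the monomials, with higher degrees ranked above lower ones. The leading monomial of $P_F$ contains at least $D$ variables and avoids $F$. Shrinking each distinct leading monomial to a $D$-set gives a family in which every request misses a member. There are therefore at least $\tau(|U|,k,D)$ distinct leading monomials. Polynomials with distinct leading monomials are linearly independent. ∎

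We also use symmetrization (Minsky & Papert, 1969). On $\ell$ variables, the average of a degree-$j$ monomial over sets of size $b$ is $b^{\underline j}/\ell^{\underline j}$. Averaging a multilinear polynomial over these sets thus gives a polynomial in $b$ of no larger degree.

### B.3 Proof of Theorem 2

For an admissible family and $X\subseteq R$, equation (11) gives $P_F(X)=0$ when $|X|\le f$, and $P_F(X)=1$ when $|X|\ge n-f$.

Let $q$ be the symmetrization of $P_F$ over $R$. The polynomial $q(b+1)-q(b)$ is nonzero because $q(0)\ne q(n)$. It vanishes at the $2f$ points $0,\dots,f-1,n-f,\dots,n-1$. Hence $\deg P_F\ge2f+1$. Lemma 9 gives $\mu\ge\tau$, and Lemma 8 gives the lower bound.

For the upper bound, keep the running coordinate-wise median of each committee in a minimum Turán system. Answer a request with the first committee that avoids it. At most $f$ of its $2f+1$ members lie outside $H$. In each coordinate, the median therefore lies within the range of the values in $H$. Its squared distance from their mean is at most $\sum_{i\in H}(x_i-\bar x_H)^2$, which proves (1) with $\kappa=N$. ∎

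### B.4 Proof of Theorem 3

We use two classical facts, both recalled by Klauck et al. (2007).

- **Coppersmith & Rivlin (1992).** There are absolute constants $c_1,c_2\ge1$ such that a polynomial of degree at most $D\le L$, bounded in absolute value by $1$ on $\{0,\dots,L\}$, is bounded by $c_1e^{c_2D^2/L}$ on $[0,L]$.
- **Chebyshev's extremal inequality.** If a polynomial of degree at most $D$ is bounded in absolute value by $1$ on $[-1,1]$, then for $\xi\ge0$ its absolute value at $1+\xi$ is at most $\mathrm{Ch}_D(1+\xi)$. This is at most $e^{D\sqrt{2\xi}}$, since $\operatorname{arcosh}(1+\xi)\le\sqrt{2\xi}$.

**Lemma 10.** *Let $W\ge f$, let $b_1=\lceil4W\rceil$, and let $\ell\ge b_1$ be an integer. Suppose a polynomial $q$ vanishes at $0,\dots,f$ and satisfies $|q(b)-b|\le\sqrt{Wb}$ for $b=0,\dots,\ell$. Then $\deg q\ge c_3f\sqrt{\ell/W}$ for an absolute constant $c_3>0$.*

*Proof.* Let $D=\deg q$ and fix an integer constant $\Lambda\ge1+3c_1e^2$. For integers $b_1\le b\le\ell$, we have $1/2\le q(b)/b\le3/2$. In particular $q\ne0$, so $D\ge f+1$. This proves the claim when $\ell\le2\Lambda b_1$, since $b_1\le5W$.

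If $D>\ell/2$, the claim follows from $\ell\ge\sqrt{f\ell}\ge f\sqrt{\ell/W}$. We may therefore assume $\ell>2\Lambda b_1$ and $D\le\ell/2$.

The polynomial $G(b)=q(b)/\prod_{i=0}^f(b-i)$ satisfies

$$G(b_1)\ge\tfrac12b_1^{-f},\qquad |G(b)|\le\tfrac32\big((\Lambda-1)b_1\big)^{-f}\quad\text{for integers }b\in[\Lambda b_1,\ell].$$

This interval has length at least $\ell/2$, so the Coppersmith–Rivlin bound applies to it. Map the interval affinely onto $[-1,1]$, sending its left endpoint to $1$. The point $b_1$ goes to $1+\xi$ with $\xi\le20\Lambda W/\ell$. Chebyshev's inequality now gives

$$(\Lambda-1)^f\le3c_1\exp\Big(\frac{2c_2D^2}{\ell}+D\sqrt{\frac{40\Lambda W}{\ell}}\Big).$$

By the choice of $\Lambda$, the exponent is at least $2f$, so one of its two terms is at least $f$. Thus either $D\ge\sqrt{f\ell/(2c_2)}$ or $D\ge f\sqrt{\ell/(40\Lambda W)}$. Both imply the claim, because $W\ge f$. ∎

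*Proof of Theorem 3.* By Lemma 8, it suffices to show $\mu\ge e^{c\Psi}$. If $\kappa\ge1/10$, Appendix B.3 and (2) give $\mu\ge e^{2fk/N}\ge e^{\Psi/5}$.

Otherwise, set $W=\kappa N$ and $\ell=\max\{k,\lceil4W\rceil\}$. Then $\ell\le N/2\le n-f$. Fix $U\subseteq[N]$ of size $k+\ell$, and restrict an admissible family to requests and inputs inside $U$.

For $X\subseteq U\setminus F$, choose $H\supseteq X$ in (11). This gives

$$\big|(n-f)P_F(X)-|X|\big|\le\sqrt{W|X|}.$$

Also $P_F(X)=0$ when $|X|\le f$. Lemma 10 therefore applies to the symmetrization of $(n-f)P_F$ over $U\setminus F$. Every restricted $P_F$ has degree at least $c_3f\sqrt{\ell/W}$.

Lemma 9 and (2), together with $k\le\ell\le5\max\{k,W\}$, yield

$$\ln\mu\ge\frac{k}{k+\ell}\,c_3f\sqrt{\frac\ell W}\ge\frac{c_3fk}{2\sqrt{\ell W}}\ge\frac{c_3}{2\sqrt5}\,\Psi.\qquad∎$$

### B.5 Proof of Corollary 4

Theorem 3 gives the lower bound, and Theorem 1 gives $m^*\le N^6e^{C\Psi}$. Every rule has trace rank at most $d$.

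Finally, the geometric median after nearest-neighbor mixing is $(f,O(f/n))$-robust for $f\le n/4$ (Allouah et al., 2023, Table 1 and Lemma 1). It returns a convex combination of its inputs, so its trace rank is at most $NT$. Taking $C$ sufficiently large gives the upper bound. At $\kappa=Cf/N$, we have $\Psi=\Theta(\min\{k,\sqrt{fk}\})$, which gives the last assertion. ∎

### B.6 Proof of Proposition 5

For a coordinate-wise robust rule, let $P_F(X)$ be its scalar output on $\mathbf1_X$. This family is admissible. Let $m$ be its dimension, and choose sets $X_1,\dots,X_m$ whose columns $(P_F(X_t))_F$ are linearly independent.

For $t\le\min\{T,m\}$, play $v_t\mathbf1_{X_t}$ with $v_t\in\{0,1\}^d$, and play zeros afterward. Then

$$\theta_F-\theta_0=\sum_tP_F(X_t)v_t. \tag{12}$$

By independence, the seeds determine every $v_t$. There are thus $2^{d\min\{T,m\}}$ distinct collections of seeds. Since $m\ge\mu$, the bounds in Appendices B.3 and B.4 prove (b). Choosing distinct coordinate vectors in (12) also gives $\operatorname{rk}(A)\ge\min\{T,d,m\}$.

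For (a), the trimmed mean of $b$ ones and $n-b$ zeros is

$$q(b)=\frac{\min\{\max\{b-f,0\},\,n-2f\}}{n-2f}.$$

Among $b=1,\dots,n-1$, its centered second difference is nonzero exactly at $f$ and $n-f$. The second difference of its interpolating polynomial is therefore nonzero and has at least $n-3$ roots. Hence $\deg P_F\ge n-1$. Lemma 9 and (2) give $m\ge\binom Nk/(k+1)$.

The median and geometric median are $(f',\kappa')$-robust with finite $\kappa'$ for every $f'<n/2$ (Allouah et al., 2023, Table 1). Apply Theorem 2 with $f'=\lfloor(N-k-1)/2\rfloor$. Since $N-2f'-1\le k+1$, equation (2) gives the same bound. ∎

## C Discussion

**What is certified.** As in TCGS, the seed aggregates retained updates from the observed trajectory. Those updates can still reflect a forgotten client's earlier influence. Our results concern the deletion relation and do not bound the distance to retraining.

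**Scope of the lower bounds.** We require exact seeds and the deterministic guarantee (1) on every trace. Lemma 8 may use very small real updates, although binary updates suffice for coordinate-wise rules. The bound for arbitrary memory encodings is proved only for those rules. Approximate seeds and secret randomized rules with a failure probability are not covered.

**Aggregation after summation.** One could apply a robust rule once to the $N$ per-client totals. This generally does not reproduce the trained model for the empty request. It also fails when corruptions move, since every total can be corrupted after $\lceil N/f\rceil$ rounds.

**Practical cost.** Theorem 1 is asymptotic, with large constants and an unoptimized factor $N^6$. Its training-time proofs also cover every committee in every round. We report no implementation. The committee-median rule is much simpler and needs only $k+1$ running sums when $N\ge(k+1)(2f+1)$, at the price of a weaker robustness coefficient.
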